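# Space-Efficient Ticketed Unlearning for Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In ticketed unlearning, a learner discards its $n$ training examples and leaves each user a short ticket. From the tickets of those who later withdraw, it must reproduce the result of retraining on everyone else. Short tickets have been known only for special concept classes. We construct a scheme for every Lipschitz convex loss, based on a multi-level randomized gradient estimator. The scheme is exact in distribution, serves any number of deletions, and attains the minimax population risk. Its tickets have size polynomial in the dimension, the length of one example and $\log n$. Up to such factors, we show that the optimal ticket size at excess empirical risk $\varepsilon\ge 1/n$ is $1+1/(n\varepsilon^2)$. At $\varepsilon\approx n^{-1/2}$, nearly $n$ bits are necessary without tickets, and nearly $\sqrt n$ bits are necessary without convexity.

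## 1 Introduction

A user who withdraws from a training set may ask for the model that would have been learned without them. Retraining meets this request, but it obliges the learner to keep everyone's data. Ghazi et al. (2023) proposed an alternative: each user receives a short encrypted *ticket* and returns it when asking to be deleted. In this paper we settle whether short tickets exist for convex learning, which includes support vector machines, logistic regression and quantile regression. We give a scheme with short tickets at the minimax statistical rate. We also determine how the ticket size must grow at higher accuracy, and prove that neither the tickets nor convexity can be dispensed with.

The setting is as follows. Let $\Theta\subset\mathbb R^d$ be a compact convex set with nonempty interior and diameter at most $1$. Each example $z$ is described by $b$ bits, and the loss $f(\cdot,z)$ is convex and $1$-Lipschitz on $\mathbb R^d$. No smoothness is assumed. For a dataset $S=(z_i)$, write $L_S(\theta)=\sum_i f(\theta,z_i)$. Given $n\ge2$ and $\varepsilon\in(0,1]$, a randomized learner $A$ is *$(n,\varepsilon)$-accurate* if
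$$
\mathbb E\,L_S(A(S))-\min_\Theta L_S\le\varepsilon|S|\qquad\text{whenever } n/2\le|S|\le n. \tag{1}
$$
We set $\lambda=\lceil\log_2n\rceil+1$, and $\tilde O,\tilde\Omega$ hide powers of $\lambda$.

A *ticketed scheme* for $A$ consists of a randomized encoder and decoder. The encoder maps a dataset $S$ with $|S|\le n$ to a central string and one ticket per example. Later, a nonempty proper subset $U$ of the users withdraws. The decoder sees only the central string and the indices, examples and tickets of $U$. For every fixed $S$ and $U$ we require
$$
\text{the decoder's output has exactly the distribution of }A(S\setminus U). \tag{2}
$$
This is the storage model of Ghazi et al. (2023), with the distributional notion of exact deletion of Ginart et al. (2019). The scheme has *size* $s$ if the central string and every ticket always fit in a fixed format of $s$ bits. We call it *space-efficient* if $s=\mathrm{poly}(d,b,\log n)$.

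A *central scheme of capacity $k$* has no tickets and must satisfy (2) only for $|U|\le k$. Its encoder and decoder may share a read-only random string free of charge. Our ticketed scheme does not need such a string, and all our lower bounds allow one.

Ghazi et al. (2023) obtain short tickets for thresholds, parities and intersection-closed classes, among others, mostly on realizable data. Their main construction merges summaries along a tree. Cherapanamjeri et al. (2025) relate the space needed to unlearn realizability tests to combinatorial dimensions of the class. These results do not cover general convex losses. Summarizing the whole objective is also too expensive: even a sum of absolute values of linear forms can require $\tilde\Omega(\varepsilon^{-2})$ bits at relative accuracy $\varepsilon$ (Li, Wang and Woodruff, 2021).

For convex losses, Sekhari et al. (2021) unlearn from $O(d^2)$ stored numbers. Their guarantee is approximate, it requires a Lipschitz Hessian, and its error grows with the number of deletions. Van Waerebeke et al. (2025) and Regehr, Kamath and Lowy (2026) study the time and the risk of approximate unlearning, rather than its storage. The closest exact methods are those of Ullah et al. (2021) and Ullah and Arora (2023), who perturb gradient sums and repair the transcript by rejection sampling. They keep the dataset and retrain on it after a rejection. To our knowledge, no exact scheme with sublinear storage and unrestricted deletions was known for Lipschitz convex losses at the rate $n^{-1/2}$.

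Our main result is a ticketed scheme of size
$$
\tilde O\Big(d^2+\frac{b\,d^{7/2}}{n\varepsilon^2}\Big);
$$
see Theorem 5. It yields a space-efficient scheme with population excess risk $O(1/\sqrt m)$ on any number $m$ of surviving examples (Theorem 6). Theorem 7 shows that $\tilde\Omega(1/(n\varepsilon^2))$ bits are necessary already for $d,b=O(\log n)$. The statistical rate is therefore the threshold for space-efficient ticketed unlearning. The same theorems give matching bounds for central schemes. Theorem 8 shows that agnostic classification needs tickets of about $\sqrt n$ bits at this rate.

Our construction uses several known tools. The gradient estimator is a multi-level Monte Carlo estimator (Giles, 2008) in the randomized form of Rhee and Glynn (2015). Ghosh and Squillante (2020) use truncated geometric levels to estimate gradients over a finite training set, and nested reference points appear in Zhou, Xu and Gu (2018). We also use the Laplace mechanism (Dwork et al., 2006), cutting planes with inexact gradients (Feldman, Guzmán and Vempala, 2017), the rejection sampling mentioned above, and layered erasure codes (Albanese et al., 1996). The fast concentration of nonnegative linearization errors is central to Carmon, Livni and Yehudayoff (2024). The new ingredient is a single learner that can be resumed after $k$ deletions from about $k/(n\varepsilon^2)$ stored examples, for every $k$ at once.

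All proofs are given in the appendix.

## 2 Unlearning Algorithm

The learner is presented in Algorithm 1. It runs a cutting-plane method at each of the levels $j=0,\dots,J$. From one level to the next, it halves both the number of examples in use and the noise added to the gradients. Its accuracy is controlled by $h=2^J$. Until Theorem 5 we assume that $d\le n$ and $2h\le n$. We fix a default model $\theta^\circ\in\Theta$ and set
$$
Q=\lceil7d\ln n\rceil,\qquad T=\lceil6\ln n\rceil,\qquad\sigma_j=h^22^{-j}.
$$

> **Algorithm 1: Multi-Level Noisy Cutting Planes**
>
> **Input:** a dataset $S$ with $|S|\le n$.
>
> 1. With probability $(5/6)^T$, return $\theta^\circ$.
> 2. Draw independent levels $\tau_i\in\{0,\dots,J\}$ with $\mathbb P(\tau_i\ge j)=2^{-j}$.
> 3. Let $N_j=|\{i:\tau_i\ge j\}|$. If $N_j>4\lambda n2^{-j}$ for some $j$, return $\theta^\circ$.
> 4. For $j=0,\dots,J$:
>    - Set $P=\Theta$.
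>    - For $t=1,\dots,Q$: let $a_{j,t}$ be the centroid of $P$, draw $Y_{j,t}\sim p_j(\cdot\mid G_j(a_{j,t}))$, and replace $P$ by $\{\theta\in P:\langle Y_{j,t},\theta-a_{j,t}\rangle\le0\}$.
>    - Obtain weights $w_{j,1},\dots,w_{j,Q}$ from Proposition 1.
> 5. Return $\sum_tw_{J,t}\,a_{J,t}$.

We now specify the weights, the estimator $G_j$ and the noise distribution $p_j$. The weights form an accuracy certificate in the sense of Nemirovski, Onn and Rothblum (2010). Their existence is standard and does not require the cuts to be true subgradients.

**Proposition 1.** *Run the inner loop of Step 4 with arbitrary vectors $Y_1,\dots,Y_Q$ of norm at most $n^3$, producing centroids $a_1,\dots,a_Q$. Then there is a probability vector $w$ such that $\sum_tw_t\langle Y_t,a_t-\theta\rangle\le1$ for all $\theta\in\Theta$.*

We choose $w$ by a fixed deterministic rule, so the centroids and weights are functions of the noisy answers alone.

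Next, fix a subgradient selection $g(\theta,z)$. Let $[\cdot]$ round each coordinate toward zero to a multiple of $n^{-3}$. Define
$$
I_{i,j}=2^j\mathbf 1\{\tau_i\ge j\},\qquad u_{i,j}=\sum_tw_{j,t}\,g(a_{j,t},z_i).
$$
The gradient estimator at level $j$ is
$$
G_j(\theta)=\sum_iG_{i,j}(\theta),\qquad G_{i,j}(\theta)=I_{i,j}\,[g(\theta,z_i)]+\sum_{\ell<j}(I_{i,\ell}-I_{i,\ell+1})\,[u_{i,\ell}]. \tag{3}
$$
If the points and weights were fixed in advance, $G_{i,j}(\theta)$ would be unbiased for $[g(\theta,z_i)]$. Our analysis accounts for their adaptive choice. Since $|I_{i,\ell}-I_{i,\ell+1}|=I_{i,\ell}$, we have
$$
\|G_{i,j}(\theta)\|\le\omega_i:=\sum_{\ell=0}^JI_{i,\ell}\le n,\qquad\mathbb E\,\omega_i=J+1\le\lambda. \tag{4}
$$
In particular, $G_j(\theta)$ lies in the grid $\mathbb G=(n^{-3}\mathbb Z\cap[-n^2,n^2])^d$.

For $x\in\mathbb G$, the distribution $p_j(\cdot\mid x)$ adds independent noise $\zeta\in n^{-3}\mathbb Z$ to each coordinate of $x$, with probability proportional to $e^{-|\zeta|/\sigma_j}$. It then clips each coordinate to $[-n^2,n^2]$. By the triangle inequality, for all $x,x',y\in\mathbb G$,
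$$
0<p_j(y\mid x')\le e^{\|x-x'\|_1/\sigma_j}\,p_j(y\mid x). \tag{5}
$$

We turn to what must be stored in order to delete up to $k\le n$ examples. At early levels, the noise is larger than the effect of $k$ deletions. At late levels, few examples are in use. To separate the two cases, set $W=2\lambda k$ and let $j_0$ be the largest integer in $\{0,\dots,J+1\}$ such that
$$
Q\sqrt d\,W(2^{j_0}-1)\le h^2. \tag{6}
$$
To build a *sketch*, the encoder executes Step 2 and the levels $j<j_0$ of Step 4. It stores:

- the vectors $Y_{j,t}$ and $G_j(a_{j,t})$ for $j<j_0$, and all the counts $N_j$;
- if $j_0\le J$, the vector $v=\sum_i\sum_{\ell<j_0}(I_{i,\ell}-I_{i,\ell+1})[u_{i,\ell}]$;
- if $j_0\le J$ and $N_{j_0}\le6\lambda n2^{-j_0}$, the triples $(i,z_i,\tau_i)$ with $\tau_i\ge j_0$.

The *message of capacity $k$* consists of $T$ independent sketches. Algorithm 2 decodes it. There we write $\omega(U)=\sum_{i\in U}\omega_i$ and $\pi=\mathbb P(\omega(U)\le W)$. The number $\pi$ depends only on $|U|$ and the parameters.

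> **Algorithm 2: Deletion**
>
> **Input:** a message of capacity $k$; for each $i\in U$, the pair $(i,z_i)$ and its level in each sketch.
>
> 1. Examine the sketches in order until one is accepted. Reject a sketch if $\omega(U)>W$. Otherwise, for $j<j_0$ compute $G'_{j,t}=G_j(a_{j,t})-\sum_{i\in U}G_{i,j}(a_{j,t})$, and accept with probability $R/(6\pi)$, where
> $$R=\prod_{j<j_0}\prod_{t\le Q}\frac{p_j(Y_{j,t}\mid G'_{j,t})}{p_j(Y_{j,t}\mid G_j(a_{j,t}))}.$$
> 2. If no sketch is accepted, return $\theta^\circ$.
> 3. In the accepted sketch, remove the contribution of $U$ from the counts, from $v$ and from the triples. If an updated count exceeds $4\lambda n2^{-j}$, return $\theta^\circ$.
> 4. Run the levels $j_0,\dots,J$ of Algorithm 1 with fresh noise, and return $\sum_tw_{J,t}\,a_{J,t}$.

The central scheme stores one message and reads the levels from the shared random string.

The ticketed scheme builds a message of capacity $\min\{2k,n\}$ for each power of two $k\le n$. It spreads this message over the tickets with a Reed–Solomon code, so that any $k$ tickets recover it. Each ticket also records its owner's levels. A larger request thus brings back a longer message.

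## 3 Theoretical Analysis

We establish exactness first, then storage and accuracy, and finally the choice of $h$ that balances them.

Each sketch is accepted with probability exactly $1/6$, whatever the data. The event that all sketches are rejected therefore matches Step 1 of the learner, and the decoder never needs the discarded dataset.

**Proposition 2.** *For every $S$ and every request $U$ with $|U|\le k$, Algorithm 2 is well defined. Its output has the distribution of Algorithm 1 run on $S\setminus U$.*

The storage decreases as $h$ grows, because more levels are protected by noise.

**Theorem 3.** *The message of capacity $k$ always fits in $\tilde O(d^2+b\,d^{3/2}nk/h^2)$ bits. If $4\lambda kQ\sqrt d\le h$, it contains no examples and fits in $\tilde O(d^2)$ bits.*

The main point is that the error grows only linearly in $h$, although the noise at the first level has scale $h^2$. By convexity, the linearization errors discarded at level $j$ are nonnegative. Near the optimum their weighted sum is about $\sigma_j$, and each term is at most $2^{j+1}$. Halving the sample then perturbs the objective by about $\sqrt{2^j\sigma_j}=h$ at every level.

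**Theorem 4.** *There is a universal constant $C\ge1$ such that, for every $S$ with $|S|\le n$, the output $\hat\theta$ of Algorithm 1 satisfies*
$$
\mathbb E\,L_S(\hat\theta)-\min_\Theta L_S\le C\,h\,d\,\lambda^2.
$$

Taking $h$ of order $n\varepsilon/(d\lambda^2)$ gives our main result.

**Theorem 5.** *For all $n,d,b,\varepsilon$ and every loss as in Section 1, there is a learner whose expected excess total loss is at most $n\varepsilon/2$ on every dataset of size at most $n$. In particular, it is $(n,\varepsilon)$-accurate. This learner has:*

1. *a ticketed scheme of size $\tilde O\big(d^2+b\,d^{7/2}/(n\varepsilon^2)\big)$;*
2. *for each $1\le k\le n$, a central scheme of capacity $k$ and size $\tilde O\big(d^2+b\,d^{7/2}k/(n\varepsilon^2)\big)$. The second term is absent when $k\le c\,n\varepsilon/(d^{5/2}\lambda^4)$, for a universal constant $c>0$.*

Next, we remove the parameters $n$ and $\varepsilon$ and pass to the population risk $F(\theta)=\mathbb E_zf(\theta,z)$. The rate below is minimax optimal for Lipschitz convex losses (Nemirovski and Yudin, 1983).

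**Theorem 6.** *There is a learner $A^*$, defined on datasets of every size, such that for every distribution and every i.i.d. sample $S$ of size $m$,*
$$
\mathbb E\,F(A^*(S))-\min_\Theta F=O(1/\sqrt m),
$$
*with a universal constant. On datasets of size $n$, it has a ticketed scheme of size $\tilde O(b\,d^{7/2})$.*

If $U$ is chosen independently of an i.i.d. dataset, the decoded model therefore has excess risk $O(1/\sqrt{n-|U|})$, however large $U$ is.

## 4 Lower Bounds

Section 4.1 shows that Theorem 5 has the right dependence on $n$, $\varepsilon$ and $k$. Section 4.2 examines the role of convexity. The lower bounds use (2) only to conclude that the decoder's output satisfies (1) on the surviving data. They therefore apply to any notion of unlearning with that accuracy guarantee.

### 4.1 Convex Losses

**Theorem 7.** *Let $\varepsilon\ge1/n$. In each case below there is a convex problem, with $d\le\lambda$ and $b=O(\lambda)$, on which the stated bound holds for every $(n,\varepsilon)$-accurate learner.*

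1. *If $\varepsilon\le1/(36\lambda)$, every ticketed scheme has size $\Omega\big(1/(\lambda^3n\varepsilon^2)\big)$.*
2. *If $32\lambda^2n\varepsilon\le k\le n/2$, every central scheme of capacity $k$ has size $\Omega\big(\min\{n,\;k/(\lambda^3n\varepsilon^2)\}\big)$.*

By the first part, space-efficient schemes do not exist in general at $\varepsilon=n^{-1/2-\alpha}$, for any fixed $\alpha>0$. By the second part, a central scheme at $\varepsilon=n^{-1/2}$ needs $\tilde\Omega(n)$ bits to serve $n/2$ deletions.

### 4.2 Non-Convex Losses

Definitions (1) and (2) apply unchanged to a finite class $\mathcal H$ under the zero-one loss. Parities have short tickets on realizable data (Ghazi et al., 2023). The next result shows that this fails on arbitrary data.

**Theorem 8.**

1. *There is a universal $c>0$ such that the following holds for $n^{-1/2}\le\varepsilon\le c/\lambda^2$. For parities on a suitable number of bits, at most $\lambda$, every ticketed scheme for an $(n,\varepsilon)$-accurate learner has size $\Omega\big(1/(\lambda^2n\varepsilon^3)\big)$.*
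2. *Every finite class $\mathcal H$ has an $(n,\varepsilon)$-accurate learner with tickets of $O(b\log(2|\mathcal H|)/\varepsilon+\lambda)$ bits and a central string of expected length $O(\log|\mathcal H|+\lambda)$.*

The proof of the first part also covers central strings measured by expected length. When $b$ and $\log|\mathcal H|$ are $O(\log n)$, the two parts match at $\varepsilon\approx n^{-1/2}$ up to logarithmic factors.

### 4.3 Summary

The table lists the optimal sizes for $\varepsilon\ge1/n$, up to factors polynomial in $d$ (or $\log|\mathcal H|$), $b$ and $\log n$. The symbols $\ll$ and $\gg$ allow the same factors.

| Setting | Size | At $\varepsilon\approx n^{-1/2}$ |
|---|---|---|
| Convex, ticketed | $1+1/(n\varepsilon^2)$ | $1$ |
| Convex, central, $k\ll n\varepsilon$ | $1$ | $1$ |
| Convex, central, $k\gg n\varepsilon$ | $\min\{n,\,k/(n\varepsilon^2)\}$ | $k$ |
| Finite class, agnostic, ticketed | see Theorem 8 | $\sqrt n$ |

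We do not determine the optimal power of $d$, and smaller sizes may be possible in constant dimension. The schemes serve one batch of requests, chosen independently of the encoder's randomness. Our bounds concern storage: the algorithms use $\tilde O(d)$ subgradient evaluations per example that they handle, but we do not bound the cost of computing centroids.

# Appendix

Section A proves the results of Sections 2 and 3. Section B proves those of Section 4.

## A Algorithm and Analysis

### A.1 Proof of Proposition 1

Suppose no such $w$ exists. By the minimax theorem, some $\theta\in\Theta$ satisfies $\langle Y_t,a_t-\theta\rangle>1$ for all $t$. In particular, every $Y_t$ is nonzero.

Each point of $\theta+n^{-3}(\Theta-\theta)\subseteq\Theta$ is within distance $n^{-3}$ of $\theta$, so it survives every cut. The final set $P$ therefore has volume at least $n^{-3d}\,\mathrm{vol}(\Theta)$.

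By Grünbaum (1960), a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Since $(1-1/e)^Q<n^{-3d}$, we have a contradiction. ∎

### A.2 Proof of Proposition 2

Write $S'=S\setminus U$. The noisy answers preceding step $(j,t)$ determine $a_{j,t}$ and all the points and weights of earlier levels. Given those answers, $G_{i,j}(a_{j,t})$ is a function of $(z_i,\tau_i)$ alone. The decoder can therefore compute $G'_{j,t}$, and this is the sum that Algorithm 1 would form on $S'$ after the same answers.

Let $y$ denote a sequence of answers for the levels $j<j_0$, and let $\tau'$ denote the levels of the surviving examples. Write $P_S(y\mid\tau)$ and $P_{S'}(y\mid\tau')$ for the probabilities of $y$ on the two datasets. By the preceding paragraph,
$$
R=P_{S'}(y\mid\tau')\big/P_S(y\mid\tau).
$$

If $\omega(U)\le W$, then (4) gives $\|G'_{j,t}-G_j(a_{j,t})\|_1\le\sqrt d\,W$. By (5) and (6),
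$$
\ln R\le\sum_{j<j_0}\frac{Q\sqrt d\,W\,2^j}{h^2}\le1.
$$
Since $\mathbb E\,\omega(U)\le\lambda k=W/2$, Markov's inequality gives $\pi\ge1/2$. Hence $R/(6\pi)\le e/3<1$ is a valid probability.

The levels $\tau_U$ of the deleted examples are independent of $\tau'$. For a single sketch, we obtain
$$
\mathbb P(\tau',y,\text{accept})=\mathbb P(\tau')\sum_{\tau_U:\ \omega(U)\le W}\mathbb P(\tau_U)\,P_S(y\mid\tau)\,\frac{R}{6\pi}=\frac16\,\mathbb P(\tau')\,P_{S'}(y\mid\tau').
$$
Each sketch is thus accepted with probability $1/6$. Given acceptance, $(\tau',y)$ is distributed as in a fresh run on $S'$. The sketches are independent, so all are rejected with probability $(5/6)^T$, as in Step 1 of Algorithm 1.

It remains to check that an accepted run can be completed. The updated counts are those of $S'$, so the decoder applies the same count test as Algorithm 1. Suppose the test is passed. If $j_0=J+1$, the stored answers determine the output.

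If $j_0\le J$, each deleted example with $\tau_i\ge j_0$ has $\omega_i\ge2^{j_0}$. The original count therefore satisfies
$$
N_{j_0}\le4\lambda n2^{-j_0}+W2^{-j_0}\le6\lambda n2^{-j_0},
$$
and the triples were stored. For $j\ge j_0$, the estimator (3) on $S'$ is the updated $v$ plus terms involving only surviving examples with $\tau_i\ge j_0$. The decoder can thus execute the remaining levels exactly. ∎

### A.3 Proof of Theorem 3

A vector in $\mathbb G$ takes $O(d\lambda)$ bits. A sketch contains at most $2\lambda Q+1$ such vectors and $\lambda$ counts, for a total of $O(d^2\lambda^3)$ bits.

If $j_0\le J$, the maximality of $j_0$ in (6) gives $2^{-j_0}\le2Q\sqrt d\,W/h^2$. The number of stored triples is then at most
$$
6\lambda n2^{-j_0}=O(\lambda^3d^{3/2}nk/h^2).
$$
Each takes $b+O(\lambda)$ bits. Multiplying by $T=O(\lambda)$ proves the first claim.

If $4\lambda kQ\sqrt d\le h$, then (6) holds with $j_0=J+1$, and no triples are stored. ∎

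### A.4 Proof of Theorem 4

For the analysis, run Steps 2, 4 and 5 even when the algorithm returns early, and call the result $\bar\theta$. Write $f_i=f(\cdot,z_i)$.

**Surrogate objectives.** Define the linearization errors
$$
\rho_{i,j}(\theta)=f_i(\theta)-\sum_tw_{j,t}\big(f_i(a_{j,t})+\langle g(a_{j,t},z_i),\theta-a_{j,t}\rangle\big).
$$
By convexity and the Lipschitz bound, $0\le\rho_{i,j}\le2$ on $\Theta$. Set $L_0=L_S$ and, for $j<J$,
$$
L_{j+1}=L_j+\sum_i(I_{i,j+1}-I_{i,j})\,\rho_{i,j}. \tag{7}
$$
By induction, $L_j$ equals $\sum_iI_{i,j}f_i$ plus an affine function with slope $\sum_i\sum_{\ell<j}(I_{i,\ell}-I_{i,\ell+1})u_{i,\ell}$. It is therefore convex, and its Lipschitz constant is at most $\sum_i\omega_i\le n^2$.

Let $\tilde G_j$ be the estimator (3) without rounding. Then $\tilde G_j(\theta)$ is a subgradient of $L_j$ at $\theta$, and
$$
\|\tilde G_j(\theta)-G_j(\theta)\|\le n^2\sqrt d\,n^{-3}\le1.
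$$
Write $\Delta_j=L_j-\min_\Theta L_j$.

**Good events.** Let $\mathcal N\subseteq\Theta$ be an $n^{-2}$-net with at most $(3n^2)^d$ points. Put $\Lambda=\ln(2\lambda n|\mathcal N|)=O(d\lambda)$. We use three events.

(a) *There is no early return.* Step 1 returns with probability $(5/6)^T\le1/n$. A binomial variable $X$ satisfies $\mathbb P(X\ge x)\le2^{-x}$ for $x\ge6\,\mathbb EX$. The thresholds in Step 3 meet this condition and are at least $8\lambda$. Hence Step 3 returns with probability at most $\lambda2^{-8\lambda}\le1/n$.

(b) *Every noise coordinate at level $j$ has magnitude at most $\sigma_j\ln(2\lambda Qdn)$, for every $j$.* The noise satisfies $\mathbb P(|\zeta|>x)\le2e^{-x/\sigma_j}$, and there are at most $\lambda Qd$ coordinates. This event fails with probability at most $1/n$.

(c) *For all $j<J$ and $\theta\in\mathcal N$,*
$$
|L_{j+1}(\theta)-L_j(\theta)|^2\le2\Lambda\sum_iI_{i,j}^2\,\rho_{i,j}(\theta)^2. \tag{8}
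$$
To bound its probability, condition on all the values $\min\{\tau_i,j\}$ and on the noise through level $j$. This fixes $I_{i,j}$ and $\rho_{i,j}$. The increments $I_{i,j+1}-I_{i,j}$ are then independent and uniform on $\{\pm I_{i,j}\}$. By (7) and Hoeffding's inequality, (8) fails for a given pair $(j,\theta)$ with probability at most $2e^{-\Lambda}$. The total failure probability is at most $1/n$.

The excess total loss never exceeds $n$. Failures of (a)–(c) thus contribute at most $4$ to its expectation. Assume from now on that all three events hold.

**One level.** Clipping cannot increase the distance to a point of $\mathbb G$. Proposition 1, event (b) and the rounding bound give, for all $\theta\in\Theta$,
$$
\sum_tw_{j,t}\langle\tilde G_j(a_{j,t}),a_{j,t}-\theta\rangle\le\delta_j:=2+\sqrt d\,\sigma_j\ln(2\lambda Qdn).
$$
Since $\sigma_j\ge1$ and $d\le n$, we have $\delta_j+1=O(\sqrt d\,\lambda\sigma_j)$.

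Consider the affine minorant of $L_j$ given by
$$
M_j(\theta)=\sum_tw_{j,t}\big(L_j(a_{j,t})+\langle\tilde G_j(a_{j,t}),\theta-a_{j,t}\rangle\big).
$$
By the preceding inequality and Jensen's inequality,
$$
L_j(\theta)\ge M_j(\theta)\ge L_j\Big(\sum_tw_{j,t}a_{j,t}\Big)-\delta_j\ge\min_\Theta L_j-\delta_j.
$$
The affine part of $L_j$ cancels in $L_j-M_j$, so $L_j-M_j=\sum_iI_{i,j}\rho_{i,j}$. We conclude that
$$
\Delta_J(\bar\theta)\le\delta_J\qquad\text{and}\qquad\sum_iI_{i,j}\,\rho_{i,j}(\theta)\le\Delta_j(\theta)+\delta_j. \tag{9}
$$

Because $0\le I_{i,j}\rho_{i,j}\le2^{j+1}$, the right side of (8) is at most $2^{j+2}\Lambda(\Delta_j(\theta)+\delta_j)$. Moving from any $\theta\in\Theta$ to a nearest net point changes each of $L_j$ and $L_{j+1}$ by at most $1$. Hence, on all of $\Theta$,
$$
|L_{j+1}(\theta)-L_j(\theta)|\le2+\sqrt{2^{j+2}\Lambda\,(\Delta_j(\theta)+\delta_j+1)}\le\frac{\Delta_j(\theta)}{2\lambda}+e_j, \tag{10}
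$$
where
$$
e_j=2+2^{j+1}\Lambda\lambda+\sqrt{2^{j+2}\Lambda(\delta_j+1)}.
$$
The last step of (10) uses subadditivity of the square root and the inequality of arithmetic and geometric means.

**All levels.** Apply (10) at $\theta$ and at a minimizer $\theta_j^*$ of $L_j$. This gives
$$
\Delta_{j+1}(\theta)\ge L_{j+1}(\theta)-L_{j+1}(\theta_j^*)\ge\Big(1-\frac1{2\lambda}\Big)\Delta_j(\theta)-2e_j.
$$
Since $(1-1/(2\lambda))^J\ge1/2$, iterating and using (9) yields
$$
\Delta_0(\bar\theta)\le2\delta_J+4\sum_{j<J}e_j.
$$
Finally, $2^j\sigma_j=h^2$ and $\sum_{j<J}2^j\le h$. Therefore $\delta_J=O(h\sqrt d\,\lambda)$ and
$$
\sum_{j<J}e_j=O\big(\lambda+hd\lambda^2+hd^{3/4}\lambda^2\big)=O(hd\lambda^2).\qquad∎
$$

### A.5 Proof of Theorem 5

Suppose first that $d>n$ or $n\varepsilon<2Cd\lambda^2$. In both cases $n=\tilde O(d^2/(n\varepsilon^2))$. We take an exact empirical minimizer as the learner and store the whole dataset centrally, which meets both size bounds. For small enough $c$, the last condition of the theorem cannot hold in these cases.

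Otherwise, let $h$ be the largest power of two not exceeding $n\varepsilon/(2Cd\lambda^2)$. Then $1\le h\le n/2$, and Theorem 4 bounds the expected excess total loss by $n\varepsilon/2$. Part 2 follows from Proposition 2 and Theorem 3, since $h\ge n\varepsilon/(4Cd\lambda^2)$.

For part 1, fix a power of two $k\le n$. Pad the message of capacity $\min\{2k,n\}$ to its maximum length
$$
s_k=\tilde O\big(d^2+b\,d^{7/2}k/(n\varepsilon^2)\big).
$$
Split it into $\lceil s_k/(k\lambda)\rceil$ blocks, each consisting of $k$ elements of the field of order $2^\lambda>n$. Regard each block as a polynomial of degree less than $k$. Ticket $i$ receives the value of each polynomial at the $i$th field element. This takes at most $s_k/k+\lambda$ bits, and any $k$ tickets recover the message by interpolation.

There are at most $\lambda$ values of $k$. Recording the owner's levels in all the sketches takes $O(\lambda^3)$ further bits. Summing gives the stated size.

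Given $U$, the decoder takes the largest power of two $k\le|U|$ and recovers the corresponding message. Its capacity is at least $|U|$, so Proposition 2 applies. Algorithm 1 does not depend on $k$, so every request is served for the same learner. ∎

### A.6 Proof of Theorem 6

Let $A_N$ be the learner of Theorem 5 with parameters $(N,N^{-1/2})$. Put $N(m)=2^{\lceil\log_2m\rceil+1}$, so that $2m\le N(m)<4m$. On a dataset of size $m\ge d^3$, the learner $A^*$ runs $A_{N(m)}$. On smaller datasets it runs one pass of averaged projected stochastic subgradient descent, which has expected excess risk $O(1/\sqrt m)$ (Nemirovski and Yudin, 1983).

**Risk.** Let $m\ge d^3$. The expected excess empirical risk is at most $\sqrt{N(m)}/(2m)\le1/\sqrt m$. We pass to the population by the argument of Carmon, Livni and Yehudayoff (2024), included for completeness.

Let $\theta^*$ minimize $F$ over $\Theta$. There are finitely many possible examples, so the subdifferential sum rule provides $g^*(z)\in\partial f(\theta^*,z)$ whose mean $\bar g$ satisfies $\langle\bar g,\theta-\theta^*\rangle\ge0$ on $\Theta$. Let
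$$
\rho(\theta,z)=f(\theta,z)-f(\theta^*,z)-\langle g^*(z),\theta-\theta^*\rangle\in[0,2].
$$
Bars denote population means and hats denote sample means. For every $\theta\in\Theta$,
$$
\begin{aligned}
F(\theta)-F(\theta^*)&\le\bar\rho(\theta)+2\langle\bar g,\theta-\theta^*\rangle\\
&\le\frac2m\big(L_S(\theta)-L_S(\theta^*)\big)+2\|\hat g-\bar g\|+\big(\bar\rho(\theta)-2\hat\rho(\theta)\big).
\end{aligned}
$$
We have $\mathbb E\|\hat g-\bar g\|\le1/\sqrt m$. Since $e^{-x/2}\le1-x/4$ on $[0,2]$, each fixed $\theta$ satisfies
$$
\mathbb E\exp\big(\tfrac m4(\bar\rho(\theta)-2\hat\rho(\theta))\big)\le1.
$$
The function $\bar\rho-2\hat\rho$ is $6$-Lipschitz. Taking a $1/m$-net with at most $(3m)^d$ points gives
$$
\mathbb E\sup_\Theta(\bar\rho-2\hat\rho)\le\frac{4d\ln(3m)+6}{m}.
$$
This is $O(1/\sqrt m)$ because $d\le m^{1/3}$, which proves the risk bound.

**Tickets.** Every ticket records $n$. If $n<2d^3$, it also contains the whole dataset.

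Otherwise, encode the dataset as in Section A.5 so that any $\lceil n/2\rceil$ tickets recover it. This costs $O(b+\lambda)$ bits per ticket and serves every request with $|U|\ge n/2$.

For the remaining requests, the number $m$ of survivors lies in $(n/2,n)$, so $m\ge d^3$. On this range $N(m)$ takes at most two values, both between $n$ and $4n$. We include the scheme of Theorem 5 for each of them. Each has size $\tilde O(b\,d^{7/2})$. ∎

## B Lower Bounds

The lower bounds are encoding arguments, as in Cherapanamjeri et al. (2025). We hide random signs in the dataset and read them through requests drawn from a small pool of users. Fourier encodings on the cube also underlie the sketching bounds of Li, Wang and Woodruff (2021).

Fix integers $0\le q\le r$. Write $x\in\{\pm1\}^r$ as $(x',x'')$, where $x''$ has $q$ coordinates. For $B\subseteq\{1,\dots,q\}$, let $\chi_B(x)=\prod_{t\in B}x''_t$. Let $\xi_{u,B}$, for $u\in\{\pm1\}^{r-q}$, be $2^r$ independent uniform signs, and set
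$$
H_x=\sum_B\xi_{x',B}\,\chi_B(x).
$$

**Lemma 9.** *Suppose numbers $y_x\in[-1,1]$ are computed from a string of $D$ bits and from randomness independent of $\xi$. The string may depend on $\xi$ and on that randomness. If*
$$
\mathbb E\big[|H_x|-y_xH_x\big]\le\tfrac5{16}\,2^{q/2}\qquad\text{for every }x,
$$
*then $D\ge2^r/32$.*

*Proof.* We have $\mathbb EH_x^2=2^q$ and $\mathbb EH_x^4\le3\cdot4^q$. Hölder's inequality gives $\mathbb E|H_x|\ge2^{q/2}/\sqrt3$, and hence $\mathbb E\,y_xH_x\ge2^{q/2}/4$.

Define $V_{u,B}=\sum_{x:\,x'=u}y_x\chi_B(x)$. Then
$$
\mathbb E\langle\xi,V\rangle=\sum_x\mathbb E\,y_xH_x\ge2^{r+q/2}/4.
$$
By orthogonality of the characters, $\|V\|^2=2^q\sum_xy_x^2\le2^{q+r}$.

For a fixed vector $v$, we have $\mathbb Ee^{t\langle\xi,v\rangle}\le e^{t^2\|v\|^2/2}$. The Donsker–Varadhan inequality, applied as in Xu and Raginsky (2017), therefore gives
$$
t\,\mathbb E\langle\xi,V\rangle\le I(\xi;V)+t^22^{q+r}/2\qquad\text{for all }t>0.
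$$
Taking $t=2^{-q/2}/4$ yields $I(\xi;V)\ge2^r/32$. By data processing, $I(\xi;V)$ is at most the entropy of the string, which is at most $D$. ∎

The proof uses only the entropy of the string. A central string of expected length $s\ge1$ has entropy $O(s)$, so the bounds below also cover that case.

### B.1 Proof of Theorem 7

Put $\Gamma=8\lambda n\varepsilon$. In each part we will choose integers $M\ge1$ and $q\ge0$, and set
$$
r=\lfloor\log_2(n/(2M))\rfloor,\qquad K=M2^q,
$$
in such a way that
$$
r\ge\max\{q,1\},\qquad2rK\le n/2,\qquad M2^{q/2}\ge\Gamma. \tag{11}
$$
Note that $r+1\le\lambda$ and $n/(4M)<2^r\le n/(2M)$.

**The dataset.** The model is $(\theta,y)\in[-1,1]^r\times[-1,1]$. The dataset has three parts:

- For each $(u,B)$, there are $M$ copies of an example with loss
$$
\max\Big\{0,\ \max_{x:\,x'=u}\big(\langle x,\theta\rangle-r+1-\xi_{u,B}\,\chi_B(x)\,y\big)\Big\}.
$$
- For each coordinate $t\le r$, there are $K$ copies of the loss $1-\theta_t$ and $K$ copies of the loss $1+\theta_t$. These $2rK$ examples form the *pool*.
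- Examples with zero loss bring the total number to $n$.

Each example takes $O(\lambda)$ bits. All the losses are convex and $\sqrt{r+1}$-Lipschitz, and the domain has diameter $2\sqrt{r+1}$. Rescaling to the normalization of Section 1 divides the losses by $2(r+1)\le2\lambda$. In the present units, (1) therefore bounds the expected excess total loss by $\Gamma/4$.

**The requests.** For $x\in\{\pm1\}^r$, delete the $rK$ pool examples with losses $1+x_t\theta_t$. At least $n/2$ examples survive. Let $\Phi_x$ be their total loss.

The surviving pool contributes $K(r-\langle x,\theta\rangle)$. For the examples with $u=x'$, bound the maximum from below by its term at $x$. Bound all the other losses from below by zero. Since $K=M2^q$, we obtain
$$
\Phi_x(\theta,y)\ge K-MyH_x.
$$
Equality holds at $\theta=x$. Indeed, every other vertex has inner product at most $r-2$ with $x$, so its term is nonpositive, while the term at $x$ is nonnegative. Thus $\min\Phi_x=K-M|H_x|$.

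Let $y_x$ be the last coordinate of the decoder's output on this request. By (1), (2) and (11),
$$
\mathbb E\big[|H_x|-y_xH_x\big]\le\frac{\Gamma}{4M}\le\frac{2^{q/2}}4.
$$
The pool examples and their positions do not depend on $\xi$. All the $y_x$ can therefore be generated from the central string, the $2rK$ pool tickets, and randomness independent of $\xi$. By Lemma 9, these strings have total length at least
$$
2^r/32\ge n/(128M). \tag{12}
$$

**Part 1.** Take $q=0$ and $M=\lceil\Gamma\rceil\le9\lambda n\varepsilon\le n/4$. Then $r\ge1$ and $2rK\le2^rM\le n/2$, so (11) holds. For a scheme of size $s$, the strings in (12) have total length $(1+2rM)s\le2\lambda Ms$. Hence
$$
s\ge\frac{n}{256\lambda M^2}=\Omega\Big(\frac1{\lambda^3n\varepsilon^2}\Big).
$$

**Part 2.** Let $k'=k/(2\lambda)$. The hypotheses give $2\le2\Gamma\le k'\le n/4$. Take $M=\lceil2\Gamma^2/k'\rceil$, which is at most $k'/2+1\le k'$. Let $2^q$ be the largest power of two not exceeding $k'/M$.

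Then $r\ge\max\{q,1\}$ and $2rK\le2\lambda k'=k\le n/2$. Also $M^22^q\ge Mk'/2\ge\Gamma^2$. Thus (11) holds, and every request is within the capacity $k$. There are no tickets, so (12) gives
$$
s\ge\frac n{128M}\ge\frac n{256}\min\Big\{1,\frac{k'}{2\Gamma^2}\Big\}=\Omega\Big(\min\Big\{n,\frac k{\lambda^3n\varepsilon^2}\Big\}\Big).\qquad∎
$$

### B.2 Proof of Theorem 8

**Part 1.** Set
$$
M=\lceil256n\varepsilon^2\rceil,\qquad q=r=\lfloor\log_2(n/(2M))\rfloor,\qquad K=\lceil(q+4)M2^{q/2}\rceil.
$$
Then $M=\Theta(n\varepsilon^2)$, $M2^{q/2}\ge8n\varepsilon$ and $K=O(\lambda n\varepsilon)$. For small enough $c$, we also have $q\ge1$ and $2qK\le n/2$. Since $r=q$, we drop the index $u$ from $\xi$.

A parity on $q+1$ bits is a sign vector $(\tilde x,y)\in\{\pm1\}^q\times\{\pm1\}$. It labels a subset of $\{1,\dots,q+1\}$ by the product of the corresponding coordinates. The dataset contains $M$ copies of $(B\cup\{q+1\},\xi_B)$ for each $B$. Its pool contains $K$ copies of each of $(\{t\},+1)$ and $(\{t\},-1)$, for $t\le q$. We pad to size $n$ with copies of $(\emptyset,+1)$.

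For $x\in\{\pm1\}^q$, delete all the examples $(\{t\},-x_t)$. The number of errors of $(\tilde x,y)$ on the survivors is
$$
K\,|\{t:\tilde x_t\ne x_t\}|+\tfrac M2\big(2^q-yH_{\tilde x}\big).
$$
Let $\mathcal E$ be the event that $\max_{\tilde x}|H_{\tilde x}|\le K/M$. On $\mathcal E$, this error count is at least $\frac M2(2^q-yH_x)$, with equality at $\tilde x=x$. The excess error of an output with last coordinate $y_x$ is then at least $\frac M2(|H_x|-y_xH_x)$.

By Hoeffding's inequality, $\mathbb P(\mathcal E^c)\le2^{q+1}e^{-(q+4)^2/2}$. Also $|H_x|-y_xH_x\le2^{q+1}$ always. Hence
$$
\mathbb E\big[|H_x|-y_xH_x\big]\le\frac{2n\varepsilon}M+4^{q+1}e^{-(q+4)^2/2}\le\frac{2^{q/2}}4+\frac1{16}.
$$
Lemma 9, applied to the central string and the pool tickets, gives $(1+2qK)s\ge2^q/32=\Omega(\varepsilon^{-2})$. Since $qK=O(\lambda^2n\varepsilon)$, the claim follows.

**Part 2.** Let $\beta=n\varepsilon/(2+2\ln|\mathcal H|)$. For each $\eta\in\mathcal H$, let $Z_\eta$ be the integer part of an independent exponential variable with mean $\beta$. The learner minimizes the score $L_S(\eta)-Z_\eta$, breaking ties in a fixed order. Its expected excess total loss is at most $\mathbb E\max_\eta Z_\eta\le n\varepsilon/2$.

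Encode the dataset as in Section A.5 so that any $\lfloor\beta\rfloor+1$ tickets recover it. This gives the stated ticket size and serves every request with $|U|>\beta$.

If $\beta\ge1$, store centrally every hypothesis whose score is within $\lfloor\beta\rfloor$ of the minimum, together with its gap to the minimum. Deleting at most $\lfloor\beta\rfloor$ examples lowers each score by between $0$ and $\lfloor\beta\rfloor$. Every new minimizer is therefore on the list. The decoder updates the listed scores and returns what the learner would return on $S\setminus U$ with the same noise.

To bound the length of the list, fix $\eta$ and condition on the other noise variables. For some integer $m$, the hypothesis $\eta$ is the unique minimizer exactly when $Z_\eta\ge m+1$. It is listed exactly when $Z_\eta\ge m-\lfloor\beta\rfloor$. The second event has probability at most $e^{(\lfloor\beta\rfloor+1)/\beta}\le e^2$ times that of the first. Summing over $\eta$ shows that the expected number of entries is at most $e^2$. Each entry takes $O(\log|\mathcal H|+\lambda)$ bits. ∎
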